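\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Exact Ancillarity, Algebraic Tangent Spaces,\\ and the Cost of Eliminating Nuisances}
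\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallin, Werker and Zhou (2026) show that restricting experiments to maximal nuisance-ancillary $\sigma$-fields commutes with passing to the limit. They assume a unique maximal ancillary $\sigma$-field in the limit, a boundedly complete sufficient statistic at each sample size, and a given convergent ancillary sequence. We remove the first two assumptions for general experiments. Our main result removes the third whenever the residuals are i.i.d.\ under the null, with a density in an arbitrary family. The bounded unbiased estimators of zero define an \emph{algebraic tangent space}, which contains the usual tangent space. Using an auxiliary uniform variable, we construct one sequence of exactly ancillary $\sigma$-fields that converges, at every value of the nuisance, to the part of the Brownian limit orthogonal to this space. Every other $\sigma$-field independent of this space is also a limit of exact ancillaries. Under local asymptotic normality, exact ancillarity attains the semiparametric efficiency bound if and only if the efficient score is orthogonal to the algebraic tangent space. The convergence results extend to limits that are Brownian functionals. There, however, strongly maximal ancillary sequences can be strictly inefficient.
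\end{abstract}

\section{Introduction}

A nuisance parameter can be removed from inference on a parameter $\theta$ in two ways. Projecting scores off the nuisance tangent space is efficient, but removes the nuisance only asymptotically (Bickel et al., 1993). Restricting the data to an ancillary $\sigma$-field removes it at every sample size. This paper determines when the second method is as efficient as the first.

\subsection{Ancillarity and limiting experiments}

Hallin and Werker (2003) gave a positive answer for suitable models in which a group generates the nuisance. Hallin, Werker and Zhou (2026), henceforth HWZ, replace invariance by ancillarity. Their main result, Theorem~2.1 with Corollary~2.1, concerns local experiments $\cE_n$ converging to $\cE$, under three assumptions.
\begin{enumerate}
\item[(i)] The nuisance subexperiment of $\cE$ has a boundedly complete sufficient $\sigma$-field and a \emph{unique} maximal ancillary $\sigma$-field $\cB^\ddagger$, and the two generate all events.
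\item[(ii)] The nuisance subexperiment of $\cE_n$ has a boundedly complete sufficient $\sigma$-field, complemented by a maximal ancillary $\sigma$-field $\cB_n^\ddagger$.
\item[(iii)] $\cB_n^\ddagger$ converges weakly to $\cB^\ddagger$. It is then called \emph{strongly maximal}.
\end{enumerate}
The conclusion is that the restriction of $\cE_n$ to $\cB_n^\ddagger$ converges to the restriction of $\cE$ to $\cB^\ddagger$. Under local asymptotic normality (LAN), this yields efficient procedures that are nuisance-free for each $n$.

Each assumption is restrictive. The uniqueness in (i) in fact fails in Brownian drift experiments, contrary to Proposition~2.2(vi) of HWZ. The reason is a device of Basu (1959). Let $\zeta$ be the terminal value of a nuisance Brownian motion and $\xi$ the midpoint of its bridge. Both $\xi$ and $\xi\operatorname{sign}\zeta$ are ancillary, but together they determine $\operatorname{sign}\zeta$, which is not. Assumption (ii) excludes models as simple as a bounded variable with a given mean. Finally, (iii) presupposes the ancillary sequence one is looking for. HWZ supply it for a completely unspecified residual density, by means of center-outward ranks and signs.

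\begin{example}\label{ex}
Let $Y_i=\theta i/n+Z_i$, where the $Z_i$ are i.i.d.\ with an unknown density of mean zero. If nothing more is known, a boundedly complete sufficient statistic exists under $\theta=0$. Yet at the Gaussian density, exact ancillaries retain only one quarter of the efficient information. If the errors are also known to lie in $[-1,1]$, no such statistic exists, and yet exact ancillaries retain all the efficient information. Both claims are proved in Section~\ref{sec:moment}.
\end{example}

\subsection{Unbiased estimators of zero}

Suppose that, at $\theta=\theta_0$, the residuals are i.i.d.\ with density $f$ in a family $\cF$. This covers dominated i.i.d.\ semiparametric models, as well as regression and time-series models with any restriction on the innovation density. Each bounded unbiased estimator of zero $h$ gives a polynomial equation $\int h\,df^{\otimes m}=0$ satisfied on $\cF$. Linearizing all these equations at $f$ gives a space $T_f^\ddagger$ that contains the tangent space $T_f$.

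We show that $T^\ddagger_f$ governs exact ancillarity. Theorem~\ref{main} constructs convergent ancillary sequences with no assumption on $\cF$. Strongly maximal sequences exist if and only if $T_f=T_f^\ddagger$ (Corollary~\ref{strong}). Efficient ones exist if and only if the efficient score is orthogonal to $T_f^\ddagger$ (Theorem~\ref{iff}). Our ancillaries use an auxiliary uniform variable, which cannot be avoided in general.

Several earlier results are close to ours. Amari and Kawanabe (1997) determine when unbiased estimating functions of one observation are efficient. Their constraint concerns a mean, whereas ours concerns a whole distribution. Wijsman (1958) and Linnik (1968) construct similar tests in incomplete exponential families by applying differential operators to smooth functions. Hoeffding (1977) represents symmetric unbiased estimators of zero under moment constraints as leave-one-out sums. For the mean of bounded observations, the recent preprint \emph{Leave-One-Out Testing by Betting} (2027) uses such sums to describe tests of exact size and to obtain an asymptotically optimal interval. Our Lemma~\ref{loo} combines sums of Hoeffding's form with the expansion of Stein (1972). Zhang, Ramdas and Wang (2024) characterize the existence of nontrivial exact pivots for polytope hypotheses, and He and Cheng (2026) obtain the optimal growth rate of exact pivotal e-values for finitely many null laws. Preservation of LAN under loss of information is studied by Le Cam and Yang (1988).

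\subsection{Outline of the paper}

Section~2 removes the uniqueness in (i), and all of (ii), for general experiments. Section~3 contains the main theorem. Section~4 derives the efficiency bound for exact ancillaries. Section~5 treats moment restrictions and the unit root model, the latter in connection with the conjecture that closes HWZ. An analytic lemma is proved in the Appendix.

\section{Sequences of experiments and their $\sigma$-fields}

\subsection{Global and local experiments}

Let $\mathcal P_n^0$ be the family of laws of the data at $\theta=\theta_0$, as the nuisance varies. A $\sigma$-field is \emph{ancillary} if all members of $\mathcal P_n^0$ agree on it. A test is \emph{similar} if its expectation is constant on $\mathcal P_n^0$. Both properties are meant exactly, for each $n$. By Zorn's lemma, every ancillary $\sigma$-field is contained in a maximal one.

The local experiment $\cE_n$ consists of laws $P_{n,\tau,\eta}$, with $P_{n,0,\eta}\in\mathcal P_n^0$. Let $L_n(\tau,\eta)$ be the density of the absolutely continuous part of $P_{n,\tau,\eta}$ with respect to $P_n:=P_{n,0,0}$. The limit $\cE$ consists of laws $P_{\tau,\eta}=L(\tau,\eta)\cdot P$ on a $\sigma$-field $\cB$, where $P=P_{0,0}$. Expectations and independence refer to $P_n$ or $P$ unless stated otherwise. Sub-$\sigma$-fields of $\cB$ are taken modulo null sets.

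The sample spaces are linked by $\R^{\mathbb N}$-valued variables $R_n$ converging in law to a variable $R$ that generates $\cB$. For integrable variables, write $\xi_n\Rightarrow\xi$ if $(R_n,\xi_n)\to(R,\xi)$ in law and $(\xi_n)$ is uniformly integrable. We assume that
\begin{equation}\label{conv}
L_n(\tau,\eta)\Rightarrow L(\tau,\eta)\qquad\text{for all }(\tau,\eta).
\end{equation}
Uniform integrability is automatic here, since $L_n\ge0$ and $\E L_n\le 1=\E L$.

\begin{lemma}\label{basic}
(a) $\xi_n\Rightarrow\xi$ if and only if, for each $\eps>0$, some bounded continuous $F$ satisfies $\E|\xi-F(R)|<\eps$ and $\limsup_n\E|\xi_n-F(R_n)|<\eps$.

(b) The relation $\Rightarrow$ is linear. If $\xi_n\Rightarrow\xi$ and $\zeta_n\Rightarrow\zeta$, then $\E|\xi_n-\zeta_n|\to\E|\xi-\zeta|$. If moreover $(\zeta_n)$ is uniformly bounded, then $\xi_n\zeta_n\Rightarrow\xi\zeta$.

(c) If $\xi_n^j\Rightarrow\xi^j$ for each $j$ and $\xi^j\to\xi$ in $L^1$, then $\xi_n^{j_n}\Rightarrow\xi$ whenever $j_n\to\infty$ slowly enough. In particular, each $\xi\in L^1(\cB)$ is the limit of some sequence, which can be taken uniformly bounded if $\xi$ is bounded.
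\end{lemma}

\begin{proof}
Bounded continuous functions of $R$ are dense in $L^1(\cB)$. If $\xi_n\Rightarrow\xi$, then $\E|\xi_n-F(R_n)|\to\E|\xi-F(R)|$, which gives necessity in (a). Sufficiency holds because approximation in $L^1$ preserves both convergence in law and uniform integrability. Part (b) follows from (a).

For (c), choose $F_j$ for $\xi^j$ with $\eps=1/j$. Take $j_n$ so slow that, for $j=j_n$ and all $l\le j$,
\[
\E|\xi_n^{j}-F_l(R_n)|\le \E|\xi^{j}-F_l(R)|+1/j .
\]
Then apply (a) with $F=F_l$ and $l$ large.
\end{proof}

\subsection{Weak and strong convergence of $\sigma$-fields}

\begin{defin}
Let $\cA,\cS\subseteq\cB$. A sequence of $\sigma$-fields $\cA_n$
\begin{itemize}
\item \emph{converges weakly} to $\cA$ if each $\xi\in L^1(\cA)$ is the limit of $\cA_n$-measurable variables;
\item \emph{converges strongly} to $\cA$ if $\xi_n\Rightarrow\xi$ always implies
\begin{equation}\label{commute}
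\E[\xi_n\mid\cA_n]\Rightarrow\E[\xi\mid\cA];
\end{equation}
\item is \emph{asymptotically independent} of $\cS$ if $\zeta_n\Rightarrow\zeta\in L^1(\cS)$ implies $\E[\zeta_n\mid\cA_n]\to\E\zeta$ in $L^1$.
\end{itemize}
\end{defin}

The first notion is that of HWZ, taken jointly with $R_n$. The second adapts strong convergence of $\sigma$-fields on a fixed space (Kud\=o, 1974); see also Goggin (1994) and Crimaldi and Pratelli (2005). Conditional expectation is an $L^1$ contraction. By Lemma~\ref{basic}, each property therefore needs checking only for limits in a total set, and for one approximating sequence per limit.

The likelihood ratio of $\cE_n$ restricted to $\cA_n$ differs from $\E[L_n\mid\cA_n]$ by at most $1-\E L_n\to0$ in $L^1$. Hence \emph{strong convergence implies weak convergence of the restricted experiments}, for every model satisfying \eqref{conv}.

\begin{theorem}\label{general}
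Let $\cS,\cA\subseteq\cB$ be independent.
\begin{enumerate}
\item[(a)] Relation \eqref{commute} holds for all $\xi_n\Rightarrow\xi\in L^1(\cS\vee\cA)$ if and only if $\cA_n$ converges weakly to $\cA$ and is asymptotically independent of $\cS$.
\item[(b)] If $\cS$ is sufficient and boundedly complete for $\{P_{0,\eta}\}$, every ancillary sequence is asymptotically independent of $\cS$. If also $\cS\vee\cA=\cB$, an ancillary sequence converges strongly to $\cA$ if and only if it converges weakly to $\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For necessity, take $\xi$ in $L^1(\cA)$ or in $L^1(\cS)$. For sufficiency, let $\xi$ be bounded and $\cA$-measurable, and let $\zeta_n\Rightarrow\zeta\in L^1(\cS)$. By weak convergence and truncation, there are uniformly bounded $\cA_n$-measurable $\xi_n\Rightarrow\xi$. Then
\[
\E[\xi_n\zeta_n\mid\cA_n]=\xi_n\E[\zeta_n\mid\cA_n]\Rightarrow\xi\,\E\zeta=\E[\xi\zeta\mid\cA].
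\]
The products $\xi\zeta$ are total in $L^1(\cS\vee\cA)$.

(b) By sufficiency, the $L(0,\eta)$ are $\cS$-measurable. By bounded completeness and the Hahn--Banach theorem, they are total in $L^1(\cS)$; this is the criterion of Farrell also used by HWZ. If $\cA_n$ is ancillary, then $\E[L_n(0,\eta)\mid\cA_n]\le1$. The mean of this variable tends to one, so the variable tends to one in $L^1$. The last assertion follows from (a).
\end{proof}

Theorem~\ref{general} contains the theorem of HWZ.\footnote{We read their conditional expectations as taken under $P_n$ and $P$. These are the likelihood ratios of the restricted experiments, as their Corollary~2.1 requires.} In their setting, let $R$ consist of a bounded generator of $\cB^\ddagger$ and of countably many $L(0,\eta)$ that generate the sufficient $\sigma$-field. Their assumption (iii) provides $R_n$, relation \eqref{conv}, and weak convergence in our sense. Uniqueness, maximality, and finite-sample sufficiency or completeness play no role. What remains is the existence of a convergent ancillary sequence.

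\section{Ancillary sequences in experiments with i.i.d.\ residuals}

\subsection{The Brownian limit and the algebraic tangent space}

Let $\cF$ be any family of densities with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space $\mathcal Z$. We identify a density with its law. At $\theta=\theta_0$, the data are equivalent to residuals $Z_1,\dots,Z_n$, i.i.d.\ with law $f\in\cF$. The experiment also includes an independent uniform variable $U$, from which all auxiliary randomness is generated.

Fix $f$. Let $\cD_f$ be the space of $g(z_0,z_1,\dots)\in L^2(f^{\otimes\mathbb N})$ whose integral in $z_0$ vanishes; here $z_j$ stands for the $j$th lag. Put $\cH_f=L^2([0,1];\cD_f)$. The centered functions $L_0^2(f)$ are embedded in $\cH_f$ by $g\mapsto1\otimes g(z_0)$. For a polynomial $c$ and a bounded $g\in\cD_f$ depending on $z_0,\dots,z_r$, let
\[
\Delta_n(c\otimes g)=n^{-1/2}\sum_{i=r+1}^n c(i/n)\,g(Z_i,\dots,Z_{i-r}).
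\]
Call finite sums of such $c\otimes g$ \emph{elementary}, and extend $\Delta_n$ to them by addition. They are dense in $\cH_f$ and satisfy $\|\Delta_n(e)\|_2\to\|e\|$. Diagonal approximation thus defines $\Delta_n(e)$ for all $e\in\cH_f$, up to $o(1)$ in $L^2$. For $g\in L_0^2(f)$ we take $\Delta_n(g)=n^{-1/2}\sum_{i\le n}g(Z_i)$.

Let $W$ be an isonormal Gaussian process on $\cH_f$. Write $\cB(G)=\sigma(W(e):e\in G)$ and $\cB=\cB(\cH_f)$. Take $R_n=(\Delta_n(e_j))_j$ and $R=(W(e_j))_j$ for a dense elementary sequence $(e_j)$. The martingale central limit theorem gives $\Delta_n(e)\Rightarrow W(e)$ for all $e$. The nuisance Brownian motions of HWZ are the processes $u\mapsto W(\one_{[0,u]}\otimes g)$; the lags accommodate serial scores. For a linear space $G$, both $\{\exp W(e)\}_{e\in G}$ and $\{\exp\ii W(e)\}_{e\in G}$ are total in $L^1(\cB(G))$.

The local nuisance $\eta$ ranges over a linear space $\Upsilon_f\subseteq L^2_0(f)$, whose closure is the \emph{tangent space} $T_f$. Under $P_{n,0,\eta}$ the residuals have a density $f_{n,\eta}\in\cF$, with $\sqrt n(\sqrt{f_{n,\eta}}-\sqrt f)\to\eta\sqrt f/2$ in $L^2(\mu)$. Thus $L(0,\eta)=\exp(W(\eta)-\|\eta\|^2/2)$, and $\cB(T_f)$ is sufficient and boundedly complete for $\{P_{0,\eta}\}$. For $\tau\ne0$ we require only \eqref{conv}, so $L(\tau,\eta)$ may be any nonnegative functional of $W$ with mean one.

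\begin{defin}
Let $\cU_m$ be the space of bounded measurable $h:\mathcal Z^m\to\R$ with mean zero under i.i.d.\ sampling from every member of $\cF$. For a function $h$ of $m$ residuals, put $D_fh(z)=\sum_{i=1}^m\E[h\mid Z_i=z]$. The \emph{algebraic tangent space} at $f$ is
\[
T_f^\ddagger=\{g\in L_0^2(f):\ \langle g,D_fh\rangle=0\text{ for all }m\text{ and all }h\in\cU_m\}.
\]
Put $\cK_f=\cH_f\ominus T_f^\ddagger$, $\cS_f^\ddagger=\cB(T_f^\ddagger)$ and $\cB_f^\ddagger=\cB(\cK_f)$.
\end{defin}

The name refers to the Zariski tangent space, which is defined in the same way. For $h\in\cU_m$ we have $0=\sqrt n\int h\,df_{n,\eta}^{\otimes m}\to\langle\eta,D_fh\rangle$. Hence $T_f\subseteq T_f^\ddagger$.

If $\xi_n$ is a bounded statistic whose mean is constant over $\cF$, then
\begin{equation}\label{orth}
\E[\xi_n\Delta_n(g)]=0\qquad\text{for all }g\in T_f^\ddagger .
\end{equation}
Indeed, centering $\xi_n$ and integrating out $U$ gives some $h\in\cU_n$, and the left side equals $n^{-1/2}\langle g,D_fh\rangle$.

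\begin{theorem}\label{main}
Let $\cF$ be any family of densities.
\begin{enumerate}
\item[(a)] There is a sequence of finite ancillary $\sigma$-fields $\cA_n^\ddagger$, depending only on $\cF$, that converges strongly to $\cB_f^\ddagger$ under every $f\in\cF$.
\item[(b)] For each $f$, every $\cA\subseteq\cB$ independent of $\cS_f^\ddagger$ is the strong limit of an ancillary sequence.
\item[(c)] Suppose that one of the following holds:
\begin{enumerate}
\item[(C1)] $T_f=T_f^\ddagger$;
\item[(C2)] for all large $n$, the null laws of $(Z_1,\dots,Z_n)$ admit a boundedly complete sufficient $\sigma$-field $\cS_n$;
\item[(C3)] $\cF$ is convex.
\end{enumerate}
Then every ancillary sequence is asymptotically independent of $\cS_f^\ddagger$. The $\sigma$-fields in (b) are then the only weak limits of ancillary sequences, and every ancillary enlargement of $\cA_n^\ddagger$ converges strongly to $\cB_f^\ddagger$.
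\end{enumerate}
\end{theorem}

Section~\ref{sec:loo} turns unbiased estimators of zero into exact pivots. Section~\ref{sec:kernels} shows that there are enough of them, and Section~\ref{sec:proof} completes the proof.

\subsection{From a zero mean to a known distribution}\label{sec:loo}

Let $\gamma_p$ be the standard Gaussian law on $\R^p$, and let $(\alpha_a)$ be finitely many positive weights with sum one. A \emph{balanced partition} of $\R^p\times\R^d$, where $d\ge0$, is a family of Borel functions $\psi_a\ge0$ such that
\[
\sum_a\psi_a=1,\qquad\int\psi_a(x,s)\,\gamma_p(dx)=\alpha_a\quad\text{for almost all }s .
\]
It is \emph{smooth} if $\psi_a>0$ and $\psi_a-\alpha_a\in C_c^\infty$ for all $a$. By Lemma~\ref{smooth}, smooth balanced partitions are $L^1(\gamma_{p+d})$-dense among balanced partitions. By the same lemma, each admits fields $\kappa_a\in C_c^\infty(\R^{p+d};\R^p)$ with
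\begin{equation}\label{stein}
x\cdot\kappa_a-\operatorname{div}_x\kappa_a=\psi_a-\alpha_a,\qquad\sum_a\kappa_a=0 .
\end{equation}
Below, a bar denotes a normalized sum: $\overline Y=N^{-1/2}\sum_{b\le N}Y_b$.

\begin{lemma}\label{loo}
Fix a smooth balanced partition $\psi$ and constants $B,\delta>0$. For all large $N$ there is a probability vector $(\pi_a)$, a Borel function of $N$ pairs $(Y_b,V_b)\in\R^p\times\R^d$ with $|Y_b|,|V_b|\le B$, that has the following properties when the pairs are i.i.d.
\begin{enumerate}
\item[(a)] $\E\pi_a=\alpha_a$ under every law with $\E Y_1=0$.
\item[(b)] $\E|\pi_a-\psi_a(\Sigma^{-1/2}\overline Y,\overline V)|\to0$ as $N\to\infty$, uniformly over the laws with $\E Y_1=0$, $\E Y_1V_1^\top=0$ and $\Sigma:=\E Y_1Y_1^\top\ge\delta I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
t_b=\Big(\frac{Y_b}{\sqrt N},\frac{V_b}{\sqrt N},\frac{Y_bY_b^\top}{N},\frac{Y_bV_b^\top}{N}\Big),\qquad t=\sum_bt_b=(\overline Y,\overline V,\Gamma,C).
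\]
For $\rho>0$, take a smooth function $\chi(\Gamma,C)$ with values in $[0,1]$, compactly supported in $\{\Gamma\ge\delta I/2,\ |C|\le\rho\}$, and equal to one near $\{\delta I\le\Gamma\le B^2I,\ C=0\}$. Define
\[
K_a(x,s,\Gamma,C)=\chi(\Gamma,C)\,\Gamma^{-1/2}\kappa_a(\Gamma^{-1/2}x,s),
\]
which is smooth and compactly supported, and set
\begin{equation}\label{pi}
\pi_a=\alpha_a+N^{-1/2}\sum_{b=1}^NY_b\cdot K_a(t-t_b).
\end{equation}
Then $\sum_a\pi_a=1$. Since $Y_b$ is independent of $t-t_b$, (a) holds.

To prove nonnegativity, use Taylor's formula. Uniformly in the data,
\[
K_a(t-t_b)=K_a(t)-N^{-1/2}\{\partial_xK_a(t)Y_b+\partial_sK_a(t)V_b\}+O(N^{-1}).
\]
Substitution in \eqref{pi} gives
\[
\pi_a=\alpha_a+\overline Y\cdot K_a(t)-\operatorname{tr}\{\Gamma\,\partial_xK_a(t)\}-\operatorname{tr}\{C^\top\partial_sK_a(t)\}+O(N^{-1/2}).
\]
The first trace equals $\chi\operatorname{div}_x\kappa_a$, evaluated at $(\Gamma^{-1/2}\overline Y,\overline V)$. The second is bounded by $M\chi|C|$, where $M$ depends on $\delta$ and the $\kappa_a$ but not on $\rho$. Hence, by \eqref{stein},
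\begin{equation}\label{expand}
\big|\pi_a-(1-\chi)\alpha_a-\chi\,\psi_a(\Gamma^{-1/2}\overline Y,\overline V)\big|\le M\chi|C|+O(N^{-1/2}).
\end{equation}
Let $m=\min_a\inf\psi_a$, so that $0<m\le\alpha_a$, and choose $\rho$ with $M\rho\le m/2$. For large $N$, \eqref{expand} shows that $\pi_a\ge0$ for all values of the data.

Under the laws in (b), $\overline Y$ is bounded in probability and $(\Gamma-\Sigma,C)\to0$ in probability, uniformly. In particular $\chi=1$ with probability tending to one. Since $\psi_a$ is Lipschitz, \eqref{expand} yields (b).
\end{proof}

A label $J$ drawn with conditional probabilities $(\pi_a)$ thus has law exactly $(\alpha_a)$ whenever $\E Y_1=0$.

\subsection{Approximating scores by unbiased estimators of zero}\label{sec:kernels}

For an integer $q$, put $N=\lfloor n/q^2\rfloor$. Arrange the first $Nq^2$ residuals in i.i.d.\ arrays
\[
\mathbf Z_b=\big(Z_{(w-1)qN+(b-1)q+j}\big)_{1\le w,j\le q},\qquad b=1,\dots,N .
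\]
Each array contains $q$ consecutive residuals from each of $q$ time windows. For a function $h$ of an array, let $\overline h=N^{-1/2}\sum_bh(\mathbf Z_b)$. If $h$ is centered, then $\|\overline h\|_2=\|h\|_2$. For a polynomial $c$ and a function $g$ on $\mathcal Z^{r+1}$ with $r<q$, put
\[
H(c,g)(\mathbf z)=\frac1q\sum_{w=1}^qc(w/q)\sum_{j=r+1}^qg(z_{w,j},\dots,z_{w,j-r}).
\]
If $c\otimes g$ is elementary, then
\begin{equation}\label{H}
\big\|\overline{H(c,g)}-\Delta_n(c\otimes g)\big\|_2\to0\qquad\text{as }q,N\to\infty .
\end{equation}
Indeed, the variables $g(Z_i,\dots,Z_{i-r})$ are orthogonal. The first sum omits a fraction $O(1/q+1/N)$ of them, and the remaining coefficients differ by $n^{-1/2}O(1/q+1/N)$.

\begin{lemma}\label{kernels}
There are vectors $y^q=(y^q_1,\dots,y^q_q)$ of elements of $\cU_{q^2}$, depending only on $\cF$, with the following property. For all $f\in\cF$, $e\in\cK_f$ and $\eps>0$, some finitely supported sequence $\lambda$ satisfies
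\[
\limsup_{q,N\to\infty}\big\|\lambda\cdot\overline{y^q}-\Delta_n(e)\big\|_2<\eps .
\]
\end{lemma}

\begin{proof}
Let $\Sym$ average over all permutations of the $q^2$ entries of an array. For a function $h$ of $m\le q^2$ arguments, $\Sym h$ is thus a $U$-statistic. If $h$ is bounded and $f$-centered, the variance bound and projection theorem of Hoeffding (1948) give
\begin{equation}\label{hoeff}
\|q\Sym h\|_2\le\sqrt m\,\|h\|_2,\qquad\|q\Sym h-H(1,D_fh)\|_2\to0\quad(q\to\infty).
\end{equation}
We use two kinds of elements of $\cU_{q^2}$: the functions $q\Sym h$ for $h\in\cU_m$, and
\[
A(c,g)=H(c,g)-\Sym H(c,g)\qquad\text{for any bounded }g .
\]
By \eqref{H} and \eqref{hoeff}, $\overline{q\Sym h}-\Delta_n(D_fh)\to0$ in $L^2$.

Next let $c\otimes g$ be elementary. Then $\Sym H(c,g)=(\int c+o(1))\,q\Sym g$ and $D_fg=\E[g\mid z_0]$. Moreover $(\int c)D_fg=\Pi_0(c\otimes g)$, where $\Pi_0$ projects $\cH_f$ onto $L_0^2(f)$. Hence
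\[
\overline{A(c,g)}-\Delta_n\big(c\otimes g-\Pi_0(c\otimes g)\big)\to0\quad\text{in }L^2 .
\]
The elements $c\otimes g-\Pi_0(c\otimes g)$ are total in $\cH_f\ominus L_0^2(f)$, and the $D_fh$ are total in $L_0^2(f)\ominus T_f^\ddagger$. Together they are total in $\cK_f$.

It remains to select a countable list that does not depend on $f$. The operator $\Sym$ is an orthogonal projection fixing constants. The rows of an array are independent, and the terms within a row are $r$-dependent. Therefore, for any bounded $g$,
\[
\|A(c,g)\|_2^2\le\operatorname{Var}H(c,g)\le(2r+1)\|c\|_\infty^2\|g\|_2^2 .
\]
By linearity it suffices to list monomials $c$, paired with indicators $g$ of sets in a countable algebra generating the Borel sets of $\mathcal Z^{r+1}$, for $r\ge0$.

For the first kind, let $\mu'$ be a probability equivalent to $\mu$. For all integers $m,M$, list a countable $L^1(\mu'^{\otimes m})$-dense subset of $\{h\in\cU_m:|h|\le M\}$. By bounded convergence, these functions are $L^2(f^{\otimes m})$-dense in $\cU_m$ for every $f$. This suffices, by the first bound in \eqref{hoeff}.

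Enumerate all listed items. Let $y^q_l$ be the function attached to the $l$th item, or zero if $q$ is too small for it to be defined.
\end{proof}

The next result shows that a limiting procedure is a limit of exactly nuisance-free procedures as soon as its decision is independent of $\cS_f^\ddagger$.

\begin{prop}\label{lift}
Let $(\varphi_a)$ be a finite $\cB$-measurable probability vector such that each $\E[\varphi_a\mid\cS_f^\ddagger]$ is a constant $\alpha_a>0$. Then there are probability vectors $(\pi_{n,a})$ with $\pi_{n,a}-\alpha_a\in\cU_n$ and $\pi_{n,a}\Rightarrow\varphi_a$.
\end{prop}

\begin{proof}
Take any $\varphi_n\Rightarrow\varphi$. By a diagonal argument, it suffices to find probability vectors with $\pi_{n,a}-\alpha_a\in\cU_n$ for which $\limsup_n\E|\pi_n-\varphi_n|$ is arbitrarily small.

Choose orthonormal bases $(e_j)$ of $\cK_f$ and $(g_j)$ of $T_f^\ddagger$. Write $\mathbf e=(e_1,\dots,e_p)$ and $\mathbf g=(g_1,\dots,g_d)$. The conditional expectation of $\varphi$ given $(W(\mathbf e),W(\mathbf g))$ is a balanced partition. By martingale convergence and Lemma~\ref{smooth}, we may therefore assume that $\varphi=\psi(W(\mathbf e),W(\mathbf g))$, with $\psi$ smooth and balanced.

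Let $\eps>0$ be small. Apply Lemma~\ref{kernels} to the $e_j$, and \eqref{H} to bounded centered approximations of the $g_j$. This gives a fixed $q$, a vector $Y$ of $p$ elements of $\cU_{q^2}$, and a bounded $f$-centered $d$-vector $V$ of functions of an array, such that
\[
\limsup_n\big\{\|\overline Y-\Delta_n(\mathbf e)\|_2+\|\overline V-\Delta_n(\mathbf g)\|_2\big\}\le\eps .
\]
The covariance matrix of $(Y,V)$ under $f$ is that of $(\overline Y,\overline V)$, and so equals $I+O(\eps)$. Put $\Sigma=\E YY^\top$ and replace $V$ by $V-\E[VY^\top]\Sigma^{-1}Y$. Now $\E YV^\top=0$, and $(\Sigma^{-1/2}\overline Y,\overline V)$ is asymptotically within $O(\eps)$ of $(\Delta_n(\mathbf e),\Delta_n(\mathbf g))$ in $L^2$.

Apply Lemma~\ref{loo} to the pairs $(Y(\mathbf Z_b),V(\mathbf Z_b))$, and set $\pi_{n,a}=\alpha_a$ for small $n$. Since $Y$ has mean zero throughout $\cF$, we have $\pi_{n,a}-\alpha_a\in\cU_n$. Since $\psi$ is Lipschitz, the limiting error under $f$ is $O(\eps)$.
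\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}

\begin{proof}[Proof of (a)]
\emph{Construction.} Fix $q$. Let $\omega_b$ be i.i.d.\ uniform on $\{-1,1\}^q$, and put $Y_b=y^q(\mathbf Z_b)+\omega_b/q$. These vectors are bounded by a constant $B_q$. Under every $f$, they have mean zero and a covariance $\Sigma=\Sigma_{q,f}$ with $q^{-2}I\le\Sigma\le B_q^2I$.

Choose a smooth balanced partition $\psi$ of $\R^q$, with $d=0$, and points $x_a$ such that
\begin{equation}\label{fine}
\sum_a\int\psi_a(x)\min(1,B_q|x-x_a|)\,\gamma_q(dx)\le1/q .
\end{equation}
To find them, divide a large cube into small cubes, keep its complement as one more cell, and apply Lemma~\ref{smooth} to the indicators. Draw a label $J=J_{n,q}$ with the probabilities of Lemma~\ref{loo}. It is ancillary, and its construction does not involve $f$.

Let $V$ be an $f$-centered real function of an array with $|V|\le q^2$. Let $(G,G')$ be centered Gaussian with the covariance of $(\Sigma^{-1/2}Y_1,V(\mathbf Z_1))$. The central limit theorem holds uniformly over summands with a common bound. Together with Lemma~\ref{loo}(b), it shows that, for bounded Lipschitz $F$,
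\[
\E\big[\one_{\{J=a\}}F(\Sigma^{-1/2}\overline Y,\overline V)\big]-\E\big[\psi_a(G)F(G,G')\big]\to0\qquad(n\to\infty),
\]
uniformly in $f$ and $V$. Use $F(x,v)=\min(1,B_q|x-x_a|)$ with \eqref{fine}, and then $F(x,v)=\exp(\ii v)$. We obtain strictly increasing integers $n_q\ge q^3$ such that, for $n\ge n_q$ and all $f$ and $V$,
\begin{gather}
\E\min(1,|\overline Y-\Sigma^{1/2}x_J|)\le2/q,\label{recover}\\
\sum_a\Big|\E[\one_{\{J=a\}}\exp(\ii\overline V)]-\E[\psi_a(G)\exp(\ii G')]\Big|\le1/q.\label{joint}
\end{gather}
From now on take $q=\max\{j:n_j\le n\}$, so that $q,N\to\infty$. Define $\cA_n^\ddagger=\sigma(J_{n,q})$, and let it be trivial for $n<n_1$. Fix $f\in\cF$.

\emph{Weak convergence to $\cB_f^\ddagger$.} Given $e\in\cK_f$ and $\eps>0$, take $\lambda$ from Lemma~\ref{kernels}. We have $\|\lambda\cdot(\overline Y-\overline{y^q})\|_2\le|\lambda|/q$. Hence, by \eqref{recover},
\[
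\limsup_n\E\big|\exp(\ii\Delta_n(e))-\exp(\ii\lambda\cdot\Sigma^{1/2}x_J)\big|\le\eps .
\]
The second exponential is $\cA_n^\ddagger$-measurable. Weak convergence follows, since $\eps$ is arbitrary and the $\exp\ii W(e)$ are total.

\emph{Asymptotic independence of $\cS_f^\ddagger$.} Given $g\in T_f^\ddagger$, choose a bounded centered $g'$ with $\|g-g'\|\le\eps$, and put $V=H(1,g')$. Then $|V|\le q^2$ for large $n$. By \eqref{orth} at sample size $q^2$, $H(1,g)(\mathbf Z_1)$ is uncorrelated with $Y_1$. Also $\|V-H(1,g)\|_2\le\eps$. Thus $G'=\beta\cdot G+G''$, where $|\beta|\le\eps$ and $G''$ is independent of $G$. It follows that
\[
\sum_a\big|\E[\psi_a(G)\exp(\ii G')]-\alpha_a\E\exp(\ii G')\big|\le2\eps .
\]
With \eqref{joint} and $P_n(J=a)=\alpha_a$, this gives
\[
\E\big|\E[\exp(\ii\overline V)\mid J]-\exp(-\|g'\|^2/2)\big|\le2\eps+1/q .
\]
By \eqref{H}, $\limsup_n\|\overline V-\Delta_n(g)\|_2\le\eps$. Letting $\eps\to0$, we find that $\E[\exp(\ii\Delta_n(g))\mid\cA_n^\ddagger]\to\exp(-\|g\|^2/2)$ in $L^1$. This proves asymptotic independence, and Theorem~\ref{general}(a) gives strong convergence.
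\end{proof}

\begin{proof}[Proof of (b)]
Since $L^1(\cB)$ is separable, $\cA$ is generated by increasing finite $\sigma$-fields $\cA^j$. Apply Proposition~\ref{lift} to the indicators of the nonnull atoms $A_a$ of $\cA^j$, and draw an ancillary label $J_n^j$ with probabilities $\pi_{n,a}$. Then
\[
\E|\one_{\{J_n^j=a\}}-\pi_{n,a}|=2\E[\pi_{n,a}(1-\pi_{n,a})]\to0,
\]
so $\one_{\{J_n^j=a\}}\Rightarrow\one_{A_a}$. Consequently, $\xi_n\Rightarrow\xi$ implies
\[
\E[\xi_n\mid J_n^j]=\sum_a\one_{\{J_n^j=a\}}\frac{\E[\xi_n\one_{\{J_n^j=a\}}]}{P(A_a)}\Rightarrow\E[\xi\mid\cA^j].
\]
The right side tends to $\E[\xi\mid\cA]$ in $L^1$. Apply Lemma~\ref{basic}(c) simultaneously to a countable total set of variables $\xi$. For $j_n\to\infty$ slowly enough, $\sigma(J_n^{j_n})$ converges strongly to $\cA$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\cA_n$ be ancillary. Under (C1), asymptotic independence is Theorem~\ref{general}(b).

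Assume (C2), and let $g\in T_f^\ddagger$. For every bounded $h$ on $\mathcal Z^n$, sufficiency gives $h-\E[h\mid\cS_n]\in\cU_n$. By \eqref{orth}, $\Delta_n(g)-\E[\Delta_n(g)\mid\cS_n]$ is orthogonal to every such $h$. Hence $\Delta_n(g)$ is $\cS_n$-measurable up to a $P_n$-null set. By Basu's theorem it is independent of $\cA_n$. So $\E[\exp(\ii\Delta_n(g))\mid\cA_n]$ is constant, which suffices.

Assume (C3). For $h\in\cU_n$, the map $\nu\mapsto\int h\,\nu^{\otimes n}d\mu^{\otimes n}$ is a continuous homogeneous polynomial on complex $L^1(\mu)$. It vanishes on the convex cone generated by $\cF$, hence on the closed complex span of $\cF$. The annihilator of $\cF$ in real $L^\infty(\mu)$ is $\cU_1$. By the Hahn--Banach theorem, the closed span therefore contains $gf$ whenever $g\in L_0^2(f)$ is orthogonal to $\cU_1$. For such $g$,
\begin{equation}\label{product}
\E\Big[h\prod_{i\le n}(1+t\,g(Z_i))\Big]=0\qquad\text{for all }t\in\mathbb C,\ h\in\cU_n .
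\end{equation}
Take $g\in T_f^\ddagger$ and $t=\ii n^{-1/2}$, and denote the product by $\zeta_n$. Then $\E\zeta_n=1$, and \eqref{product} gives $\E[\zeta_n\mid\cA_n]=1$. Also $\E|\zeta_n|^2\le\exp\|g\|^2$. Expanding the logarithm, as in McLeish (1974), shows that $\zeta_n\Rightarrow\exp(\ii W(g)+\|g\|^2/2)$. These limits are total in $L^1(\cS_f^\ddagger)$, so asymptotic independence follows.

In all three cases, suppose that $\cA_n$ converges weakly to $\cA$. Let $\xi$ be bounded and $\cA$-measurable. Take uniformly bounded $\cA_n$-measurable $\xi_n\Rightarrow\xi$, and let $\zeta_n\Rightarrow\zeta\in L^1(\cS_f^\ddagger)$. Then
\[
\E[\xi\zeta]=\lim_n\E\big[\xi_n\E[\zeta_n\mid\cA_n]\big]=\E\xi\,\E\zeta,
\]
so $\cA$ is independent of $\cS_f^\ddagger$. Finally, an ancillary enlargement of $\cA_n^\ddagger$ still converges weakly to $\cB_f^\ddagger$, and Theorem~\ref{general}(a) applies to it.
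\end{proof}

The proof also computes the algebraic tangent space. Differentiating \eqref{product} at $t=0$ shows that
\begin{equation}\label{convex}
T_f^\ddagger=\{g\in L_0^2(f):g\perp\cU_1\}\qquad\text{if $\cF$ is convex}.
\end{equation}
Under (C2), $T_f^\ddagger$ consists of the $g\in L_0^2(f)$ for which $\sum_{i\le n}g(Z_i)$ is a.s.\ $\cS_n$-measurable for all large $n$. One inclusion was shown above. The other holds because $\E[h\mid\cS_n]=0$ for $h\in\cU_m$ and large $n\ge m$.

\subsection{Existence of strongly maximal ancillary sequences}

In our limiting experiment, the role of the $\sigma$-field $\cB^\ddagger$ of HWZ is played by $\cB(\cH_f\ominus T_f)$, which contains the Brownian bridges.

\begin{cor}\label{strong}
For any $\cF$ and any $f\in\cF$, the following are equivalent.
\begin{enumerate}
\item[(1)] $T_f=T_f^\ddagger$.
\item[(2)] Some sequence of maximal ancillary $\sigma$-fields converges weakly to $\cB(\cH_f\ominus T_f)$.
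\item[(3)] Every $\sigma$-field that is ancillary for $\{P_{0,\eta}\}$ is the strong limit of an ancillary sequence.
\end{enumerate}
A single sequence satisfies (2), with strong convergence, at all $f$ where (1) holds.
\end{cor}

\begin{proof}
Assume (1). Maximal ancillary enlargements of the $\cA_n^\ddagger$ give (2) and the last assertion. By Basu's theorem, a $\sigma$-field as in (3) is independent of $\cB(T_f)=\cS_f^\ddagger$, so Theorem~\ref{main}(b) gives (3).

Conversely, either (2) or (3) provides an ancillary sequence $\cA_n$ converging weakly to $\cB(\cH_f\ominus T_f)$. For $g\in T_f^\ddagger\ominus T_f$, take uniformly bounded $\cA_n$-measurable $\xi_n\Rightarrow\operatorname{sign}W(g)$. Passing to the limit in \eqref{orth} gives $\E|W(g)|=0$, so $g=0$.
\end{proof}

Two features of Theorem~\ref{main} cannot be removed. The first is randomization. If $\cF$ is the Bernoulli family, an ancillary event that does not involve $U$ has probability zero or one, as is seen by letting the success probability tend to zero.

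The second is the presence of some condition in (c). Let $Z=(Z',Z'')$ consist of two independent signs, at least one of which is fair, and let $f$ be the law under which both are fair. The two coordinates are scores of paths in $\cF$, so they belong to $T_f^\ddagger$. For odd $n$, the event $\{\sum_iZ_i'\cdot\sum_iZ_i''>0\}$ has probability $1/2$ throughout $\cF$. Its limit nevertheless belongs to $\cS_f^\ddagger$.

\section{Exact ancillarity and semiparametric efficiency}

We now assume LAN at $f$. That is, \eqref{conv} holds with $\tau\in\R^k$ and
\[
L(\tau,\eta)=\exp\big(W(\tau^\top\ell+\eta)-\|\tau^\top\ell+\eta\|^2/2\big)
\]
for a score $\ell\in\cH_f^k$. In an i.i.d.\ model, $\ell$ is the usual score in $L_0^2(f)^k$. With $\Pi$ denoting orthogonal projection, put
\[
\ell^*=\ell-\Pi_{T_f}\ell,\qquad\ell^\ddagger=\ell-\Pi_{T_f^\ddagger}\ell .
\]
Their Gram matrices satisfy $I^\ddagger\le I^*$, and $I^*$ is the semiparametric information bound. Let $\cG(\Lambda)$ be the Gaussian shift $\{\mathcal N(\Lambda\tau,\Lambda)\}$, regarded as an experiment indexed by $(\tau,\eta)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

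\begin{lemma}\label{tests}
Every sequence of tests $\varphi_n$ has a subsequence along which, for some $\cB$-measurable test $\varphi$, $\E[\varphi_n\xi_n]\to\E[\varphi\xi]$ whenever $\xi_n\Rightarrow\xi$. If the $\varphi_n$ are similar, then $\E[\varphi W(g)]=0$ for all $g\in T_f^\ddagger$. If they are similar of size $\alpha$ and one of (C1)--(C3) holds, then $\E[\varphi\mid\cS_f^\ddagger]=\alpha$. None of these statements requires LAN.
\end{lemma}

\begin{proof}
Take a subsequential limit in law $(R,\varphi')$ of $(R_n,\varphi_n)$, put $\varphi=\E[\varphi'\mid R]$, and use Lemma~\ref{basic}(a). The second assertion follows from \eqref{orth}. For the third, integrate $U$ out of $\varphi_n$ and apply Theorem~\ref{main}(c) to the ancillary events $\{U\le\varphi_n\}$.
\end{proof}

\begin{theorem}\label{bound}
At every $f$ where LAN holds:
\begin{enumerate}
\item[(a)] the restriction of $\cE_n$ to $\cA_n^\ddagger$ converges weakly to $\cG(I^\ddagger)$;
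\item[(b)] if the restriction of $\cE_n$ to an ancillary sequence converges weakly to $\cG(\Lambda)$, then $\Lambda\le I^\ddagger$;
\item[(c)] under any of (C1)--(C3), the largest limiting power at $(\tau,\eta)$ of similar tests of size $\alpha$ is $\Phi\big((\tau^\top I^\ddagger\tau)^{1/2}-z_\alpha\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This follows from Theorem~\ref{main}(a), because
\[
\E[L(\tau,\eta)\mid\cB_f^\ddagger]=\exp\big(W(\tau^\top\ell^\ddagger)-\tau^\top I^\ddagger\tau/2\big).
\]

(b) Fix $\tau$ with $\sigma^2:=\tau^\top\Lambda\tau>0$. Let $\varphi_n$ reject when the restricted log-likelihood ratio at $(\tau,0)$ exceeds $-\sigma^2/2$. These tests are similar, and their power at $(t\tau,0)$ tends to $\Phi(t\sigma)$ for every real $t$. A limit $\varphi$ from Lemma~\ref{tests} thus satisfies $\E[\varphi L(t\tau,0)]=\Phi(t\sigma)$. Differentiation at $t=0$ gives
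\[
\frac{\sigma}{\sqrt{2\pi}}=\E[\varphi W(\tau^\top\ell)]=\E[\varphi W(\tau^\top\ell^\ddagger)]\le\E\big[W(\tau^\top\ell^\ddagger)^+\big]=\frac{\|\tau^\top\ell^\ddagger\|}{\sqrt{2\pi}} .
\]

(c) Neyman--Pearson tests of size $\alpha$ in the restriction to $\cA_n^\ddagger$ are similar, and by (a) they attain the stated power. Conversely, let $\varphi$ be a limit of similar tests of size $\alpha$, and put $g=\eta+\Pi_{T_f^\ddagger}\tau^\top\ell$. By Lemma~\ref{tests}, $\varphi$ has size $\alpha$ under the law $\exp(W(g)-\|g\|^2/2)\cdot P$. The density of $P_{\tau,\eta}$ with respect to this law is $\exp(W(\tau^\top\ell^\ddagger)-\tau^\top I^\ddagger\tau/2)$. The Neyman--Pearson lemma gives the upper bound.
\end{proof}

The criterion for full efficiency needs none of (C1)--(C3).

\begin{theorem}\label{iff}
Let $\cF$ be arbitrary, assume LAN at $f$, and fix $\alpha\in(0,1)$. The following are equivalent.
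\begin{enumerate}
\item[(1)] The restriction of $\cE_n$ to some ancillary sequence converges weakly to $\cG(I^*)$.
\item[(2)] For each $\tau$, some similar tests of size $\alpha$ have limiting power $\Phi((\tau^\top I^*\tau)^{1/2}-z_\alpha)$ at $(\tau,0)$.
\item[(3)] There are $h_n\in\cU_n^k$, bounded in $L^2(P_n)$, with $h_n-\Delta_n(\ell^*)\to0$ in probability.
\item[(4)] $\ell^*\perp T_f^\ddagger$, or equivalently $I^\ddagger=I^*$.
\end{enumerate}
In that case (1) holds for $\cA_n^\ddagger$ and for each of its maximal ancillary enlargements.
\end{theorem}

\begin{proof}
The matrix $I^*-I^\ddagger$ is the Gram matrix of $\Pi_{T_f^\ddagger}\ell^*$, so the two forms of (4) agree. Under (4) we have $\ell^*=\ell^\ddagger$, and every $L(\tau,\eta)$ is measurable for $\cB_f^\ddagger\vee\cB(T_f)$. Theorem~\ref{general}, with $\cS=\cB(T_f)$, gives (1) for every ancillary enlargement of $\cA_n^\ddagger$. Neyman--Pearson tests in the restricted experiments show that (1) implies (2).

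Assume (2), fix $\tau$ with $e:=\tau^\top\ell^*\ne0$, and let $\varphi$ be a limit of the tests. Then $\E[\varphi\exp(W(\eta)-\|\eta\|^2/2)]=\alpha$ for $\eta\in\Upsilon_f$. By continuity, this also holds for $\eta=\Pi_{T_f}\tau^\top\ell$. The power in (2) is the Neyman--Pearson bound for testing the corresponding law against $P_{\tau,0}$. Uniqueness in the Neyman--Pearson lemma forces $\varphi=\one\{W(e)>z_\alpha\|e\|\}$. For $g\in T_f^\ddagger$, Lemma~\ref{tests} now gives
\[
0=\E[\varphi W(g)]=\Phi'(z_\alpha)\langle e,g\rangle/\|e\| .
\]
This proves (4).

Lemma~\ref{kernels} and a diagonal choice show that (4) implies (3). Finally assume (3), and let $g\in T_f^\ddagger$. The variables $\Delta_n(g)^2$ are uniformly integrable, so $(h_n-\Delta_n(\ell^*))\Delta_n(g)\to0$ in $L^1$. By \eqref{orth}, $\langle\ell^*,g\rangle=\lim_n\E[h_n\Delta_n(g)]=0$.
\end{proof}

By (3), it is enough to find a bounded version of the efficient central sequence with exact mean zero and bounded variance. An exactly known null distribution then comes at no further asymptotic cost.

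\section{Applications}

\subsection{Moment restrictions}\label{sec:moment}

Return to Example~\ref{ex}, with $\theta_0=0$ and a polynomial trend $c(i/n)$. Let $\Upsilon_f$ consist of the bounded functions orthogonal to $1$ and $z$, so that $T_f=L_0^2(f)\ominus\R z$.

First let $\cF$ contain all densities with mean zero. The order statistic is then boundedly complete (Hoeffding, 1977). The family is convex and $L^1$-dense in the set of all densities, so $\cU_1=\{0\}$. By \eqref{convex}, $T_f^\ddagger=L_0^2(f)$, and no strongly maximal ancillary sequence exists. At the standard Gaussian density $\ell=\ell^*=c\otimes z$, whence
\[
I^*=\int_0^1c^2,\qquad I^\ddagger=\int_0^1c^2-\Big(\int_0^1c\Big)^2 .
\]
For $c(u)=u$ these equal $1/3$ and $1/12$. For constant $c$ all information is lost, in agreement with Bahadur and Savage (1956).

Now let $\cF$ contain the mean-zero densities supported in $[-1,1]$. Then $z\one_{\{|z|\le1\}}\in\cU_1$, so $T_f^\ddagger=T_f$. Hence $\cA_n^\ddagger$ is efficient wherever LAN holds.

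In this second model, no boundedly complete sufficient $\sigma$-field exists. To see this, take $f$ uniform. Every Legendre polynomial $g$ of degree at least two lies in $T_f^\ddagger$. As in the proof of Theorem~\ref{main}(c), $\sum_ig(Z_i)$ is measurable for any sufficient $\sigma$-field. These sums determine the empirical measure: two empirical measures with equal sums differ by a multiple of $z\,dz$, and so coincide. Thus $\sum_iZ_i$ is measurable as well. It is a nonzero bounded unbiased estimator of zero.

Infinitely many constraints can be handled in the same way. Consider an i.i.d.\ model defined by $\E[\rho(Z,\theta)\mid X]=0$, where $X$ is a component of $Z$ and $\rho(\cdot,\theta_0)$ is bounded. Suppose that the efficient score has its usual form $a(X)^\top\rho(Z,\theta_0)$ (Chamberlain, 1987). Truncating $a$ exhibits it as an $L^2$ limit of elements of $\cU_1$. By Theorem~\ref{iff}, one exactly ancillary sequence retains the full efficient information at all such $f$, whatever the design distribution and the heteroskedasticity.

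\subsection{Unit roots}

HWZ conjecture that their approach extends to locally asymptotically mixed normal and Brownian functional experiments. Theorems~\ref{general} and~\ref{main} do not use LAN, so the convergence statements do extend, under \eqref{conv}. The optimality of strongly maximal ancillary sequences does not.

Let $Y_i=(1+\tau/n)Y_{i-1}+Z_i$ with $Y_0=0$. Let $\cF$ be the family of all densities on $\R$, so that $T_f=T_f^\ddagger=L_0^2(f)$, and let $f$ be standard Gaussian. Related power envelopes, for centered innovations, are studied by Jansson (2008) and by Zhou, van den Akker and Werker (2019). Put $M(u)=W(\one_{[0,u]}\otimes z)$ and $B(u)=M(u)-uM(1)$. Donsker's theorem gives
\[
L_n(\tau,0)\Rightarrow L(\tau,0)=\exp\Big(\frac\tau2\big(M(1)^2-1\big)-\frac{\tau^2}2\int_0^1M^2\Big).
\]

\begin{prop}\label{root}
Fix $\tau\ne0$ and $\alpha\in(0,1)$. Let $\varphi^*$ reject when
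\[
Q=\int_0^1B^2+2M(1)\int_0^1uB(u)\,du
\]
is below its conditional $\alpha$-quantile given $M(1)$. The largest limiting power at $(\tau,0)$ of similar tests of size $\alpha$ is $\E[\varphi^*L(\tau,0)]$. If an ancillary sequence $\cA_n$ converges weakly to $\sigma(B)$, then $\cA_n$-measurable tests of size $\alpha$ have strictly smaller limiting power.
\end{prop}

\begin{proof}
By Lemma~\ref{tests} and Proposition~\ref{lift}, the limits of similar tests of size $\alpha$ are exactly the tests with $\E[\varphi\mid\cS_f^\ddagger]=\alpha$. The bridge is independent of $\cS_f^\ddagger$, while $M(1)$ is $\cS_f^\ddagger$-measurable. Given $\cS_f^\ddagger$, the variable $L(\tau,0)$ is strictly decreasing in $Q$, and the law of $Q$ is continuous. The conditional Neyman--Pearson lemma shows that $\varphi^*$ is the unique optimal limit.

For $\cA_n$ as stated, Theorem~\ref{general} gives $\E[L_n(\tau,0)\mid\cA_n]\Rightarrow\E[L(\tau,0)\mid B]$. Every subsequential limiting power is therefore the power of a $\sigma(B)$-measurable test of size $\alpha$. It remains to show that $\varphi^*$ is not $\sigma(B)$-measurable.

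The bridge has full support in $L^2[0,1]$, so $(\int uB,\int B^2)$ has the convex support $\{(x,y):y\ge3x^2\}$. Given $M(1)=s$, the test rejects on a half-plane $\{y+2sx<c_s\}$ of probability $\alpha$, whose boundary must cross the interior of this support. Different values of $s$ give nonparallel boundaries, and hence rejection regions that differ with positive probability. Since $M(1)$ is independent of $B$, the test is not a function of $B$ alone.
\end{proof}

The last assertion of Proposition~\ref{root} applies to every strongly maximal ancillary sequence. It also applies to the ranks $r_i$ of the residuals, because $n^{-1/2}\sum_{i\le un}\Phi^{-1}(r_i/(n+1))\Rightarrow B(u)$ by the representation theorem of H\'ajek (1961).

\section{Conclusions}

Restriction to ancillary $\sigma$-fields commutes with limits without uniqueness, maximality or finite-sample completeness. When the residuals are i.i.d.\ under the null, the ancillary sequence can also be constructed, for any family of densities and simultaneously for all its members. Under LAN, the information it retains is obtained by projecting off the algebraic tangent space in place of the usual one.

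Some questions remain. Our construction is diagonal and gives no rate of convergence. As with ranks, the $\sigma$-field is free of $f$, but the optimal test within it depends on $f$. We have not described all limits of ancillary sequences when (C1)--(C3) all fail, although Theorem~\ref{iff} decides efficiency in that case too. Existence for null models without i.i.d.\ residuals is not treated here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. \emph{Bernoulli} 3, 29--54.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Basu, D. (1959). The family of ancillary statistics. \emph{Sankhy\=a} 21, 247--256.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

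Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Crimaldi, I. and Pratelli, L. (2005). Convergence results for conditional expectations. \emph{Bernoulli} 11, 737--745.

Goggin, E. M. (1994). Convergence in distribution of conditional expectations. \emph{Ann. Probab.} 22, 1097--1114.

H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. \emph{Bernoulli} 9, 137--165.

Hallin, M., Werker, B. J. M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

He, H. and Cheng, G. (2026). Asymptotically lossless exact and pivotal e-values. arXiv:2609.27923.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

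Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.

Kud\=o, H. (1974). A note on the strong convergence of $\sigma$-algebras. \emph{Ann. Probab.} 2, 76--83.

\emph{Leave-One-Out Testing by Betting} (2027). Preprint, arXiv:2612.40567.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2, 583--602.

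Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.

Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. \emph{Ann. Statist.} 52; arXiv:2305.16539.

Zhou, B., van den Akker, R. and Werker, B. J. M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. \emph{Ann. Statist.} 47, 2601--2638.

\endgroup

\appendix
\section{Smooth balanced partitions}

\begin{lemma}\label{smooth}
Every balanced partition is an $L^1(\gamma_{p+d})$ limit of smooth balanced partitions with the same weights. Every smooth balanced partition admits fields $\kappa_a\in C_c^\infty(\R^{p+d};\R^p)$ satisfying \eqref{stein}.
\end{lemma}

\begin{proof}
The Ornstein--Uhlenbeck semigroup on $\R^{p+d}$ preserves positivity and constants, and it commutes with integration in $x$ against $\gamma_p$. Applying it for a short time, we may assume that the $\psi_a$ are $C^\infty$ and balanced for every $s$. Mixing with the constant partition, we may also assume that $\psi_a\ge\eps\alpha_a$ for some $\eps>0$.

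Take smooth compactly supported functions $\chi_1(x)$ and $\chi_2(s)$ with values in $[0,1]$, equal to one on large balls. Put
\[
m_a(s)=\frac{\int\chi_1(x)(\psi_a(x,s)-\alpha_a)\,\gamma_p(dx)}{\int\chi_1\,d\gamma_p},\qquad
\tilde\psi_a=\alpha_a+\chi_1\chi_2\,(\psi_a-\alpha_a-m_a).
\]
Then $\sum_a\tilde\psi_a=1$, $\int\tilde\psi_a(x,s)\gamma_p(dx)=\alpha_a$, and $\tilde\psi_a-\alpha_a\in C_c^\infty$. Moreover,
\[
\sup_s|m_a(s)|\le\frac{\int(1-\chi_1)\,d\gamma_p}{\int\chi_1\,d\gamma_p},
\]
which tends to zero as the balls grow. Hence $\tilde\psi_a\ge\eps\alpha_a-|m_a|>0$ for large balls, and $\tilde\psi_a\to\psi_a$ in $L^1$.

The second assertion is the Poincar\'e lemma with compact supports. Let $\phi$ be the density of $\gamma_p$, and put $F_0(x,s)=\phi(x)(\psi_a(x,s)-\alpha_a)$. Fix $\beta\in C_c^\infty(\R)$ with integral one. For $1\le j\le p$, let
\[
F_j(x,s)=\beta(x_1)\cdots\beta(x_j)\int_{\R^j}F_0(t,x_{j+1},\dots,x_p,s)\,dt .
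\]
Balance gives $F_p=0$. Each $F_{j-1}-F_j$ belongs to $C_c^\infty$ and has zero integral in $x_j$. Its primitive $G_j$ in $x_j$, taken from $-\infty$, therefore belongs to $C_c^\infty$. Set $\kappa_a=-(G_1,\dots,G_p)/\phi$. Then
\[
\phi\,(x\cdot\kappa_a-\operatorname{div}_x\kappa_a)=-\operatorname{div}_x(\phi\kappa_a)=\sum_{j=1}^p(F_{j-1}-F_j)=F_0 .
\]
The construction is linear in $\psi_a-\alpha_a$, so $\sum_a\kappa_a=0$.
\end{proof}

\end{document}
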